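# On the Power of Finite-Dimensional Interpretations in Probabilistic Rewriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpretation method of Avanzini, Dal Lago and Yamada is complete for strong almost sure termination (SAST), but its automatable form, based on barycentric algebras, was only shown to be sound. We introduce a family of finite-dimensional barycentric algebras and prove two completeness theorems for finite linear systems, with arbitrary overlaps and under all strategies. A string rewrite system, or more generally a system that preserves the branching depth of variables, has such an interpretation exactly when its almost sure termination withstands a small rate of adversarial faults that create symbols, cut terms or paste them. A growing system has one exactly when it is SAST. For rational probabilities, both properties are therefore semi-decidable on the respective classes. They are undecidable already for ground systems. Without right-linearity, barycentric algebras are incomplete on any carrier.

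## 1 Introduction

A termination prover searches a space of finitely presented arguments. Soundness justifies its answer when the search succeeds. To understand a failure one needs a completeness theorem, saying which systems have a proof in that space. Such theorems are delicate for probabilistic programs. Overestimating an expected cost by a constant factor can make a terminating recursion look divergent.

For probabilistic term rewriting [4], Avanzini, Dal Lago and Yamada [2] showed that monotone algebras characterize *strong almost sure termination* (SAST): from each term, the expected number of steps is bounded over all strategies. Their witness is the term algebra, ordered by rewriting itself, so it cannot be searched for. For automation they introduced *barycentric algebras*, with polynomial and matrix interpretations as instances, and proved these sound. Which systems, then, can be proved terminating by a finite amount of linear algebra?

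We study this question for *automaton interpretations*. These are barycentric algebras on a polyhedron, with multilinear operations and an order given by finitely many linear inequalities. For finite linear systems we obtain two exact answers.

The first concerns *levelled* systems, in which a rule never changes the number of branching symbols above a variable that it keeps. This Turing-complete class contains all string rewrite systems. Let an adversary interleave rewriting with faults, each of which creates a symbol, cuts a term in two, or pastes two terms together. Call a system *robust* if rewriting forever almost surely requires a fault rate bounded away from zero. We prove that a levelled system has an automaton interpretation if and only if it is robust (Theorem 10).

The second concerns *growing* systems, in which every variable kept by a rule is an immediate argument of its left-hand side. These include all ground systems, and recursive programs that match on finite patterns and do not copy arguments. Here no robustness hypothesis is needed: a linear growing system has an automaton interpretation if and only if it is SAST (Theorem 19). The interpretation comes from an explicit sequence of linear programs. Their bounds converge to the exact expected derivation height of each ground term.

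Finally, we determine some limits. For ground systems with rational probabilities, SAST is undecidable and almost sure termination is not even semi-decidable. Moreover, there is a terminating one-rule system, duplicating but non-probabilistic, that no barycentric algebra proves SAST.

## 2 Related Work

Dependency pair frameworks for almost sure termination [14] and for expected innermost complexity [15] use interpretations in the style of [2] as a component. We know of no earlier completeness theorem for finite-dimensional interpretations on either of our classes. Growing systems are due to Jacquemard [13]. Our algebras are related to semantic labelling [21] and to tiling [10], both of which refine symbol weights by finite-state information.

The closest results concern recursive probabilistic models. For pushdown automata without nondeterminism, Brázdil et al. [5] give tail bounds, and Winkler and Katoen [20] prove that finite expected runtime always has a finite certificate. The latter leave nondeterminism for future work. With nondeterminism, linear programming solves the single-exit case [7], while termination problems for several exits are undecidable [8]. Hahn et al. [11] approximate expected rewards when suitable quantitative parameters are supplied. All these models have a single point of control. In rewriting, a strategy can interleave parallel redexes, and can reduce a caller before its arguments, using what it learns in one place to steer another.

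Several of our techniques have precedents. Asarin and Bouajjani [1] showed that robustness can make verification effective. Our random cuts adapt Baker's shifting technique [3]. Our generations resemble match heights [9], and the passage from finite expectation to geometric decay follows an idea of Hammersley [12]. Obtaining finitely many states from bounded weight differences is standard for weighted automata [16].

## 3 Preliminaries

*Rewriting.* A *probabilistic term rewrite system* (PTRS) $\mathcal R$ consists of rules $l\to\{p_1:r_1,\dots,p_m:r_m\}$ with $p_j>0$ and $\sum_jp_j=1$. Throughout, $\mathcal R$ and its signature $F$ are finite, $l$ is not a variable, and $\mathrm{Var}(r_j)\subseteq\mathrm{Var}(l)$. A *step* takes $C[l\sigma]$ to $C[r_j\sigma]$ with probability $p_j$. The system is *linear* if no variable occurs twice in any $l$ or in any $r_j$.

A *strategy* chooses the next step, or stops, depending on the earlier steps and their outcomes. Let $T$ be the number of steps taken. The system is *almost surely terminating* (AST) if $T<\infty$ almost surely, for all terms and strategies. The *expected derivation height* $\mathrm{edh}(t)$ is the supremum of $\mathbb E\,T$ over strategies from $t$. The system is *SAST* if this is finite for all $t$. These notions agree with the multidistribution notions of [2].

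*Ranking functions.* A *ranking function* with *margin* $\epsilon>0$ is a non-negative function $\rho$ with $\rho(t)\ge\epsilon+\sum_jp_j\rho(t_j)$ for every step from $t$ with outcomes $t_j$. It gives $\mathrm{edh}(t)\le\rho(t)/\epsilon$. Conversely, for a SAST system $\mathrm{edh}$ is a ranking function with margin 1 [2].

*Barycentric algebras.* A *collapsible barycentric algebra* [2] is an $F$-algebra $X$ with a strict order $\succ$, an operation $\mathbb E$ from finite distributions on $X$ to $X$, and a map $G:X\to\mathbb R_{\ge0}$, subject to two conditions.

- In each argument, every $f_X$ is monotone and concave. Concavity means $f_X(\dots,\mathbb E d,\dots)\succeq\mathbb E f_X(\dots,d,\dots)$.
- We have $G(\mathbb E d)\ge\mathbb E\,G(d)$, and for some $\epsilon>0$, $x\succ y$ implies $G(x)\ge\epsilon+G(y)$.

The algebra is *compatible* with $\mathcal R$ if $[\![l]\!]\succ\mathbb E[\![d]\!]$ for every rule $l\to d$ and every assignment. In that case $G([\![\cdot]\!])$ is a ranking function with margin $\epsilon$, under any fixed assignment [2].

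*Tiles.* A *tile* is a term over $F$ and an extra constant $\square$, the *hole*. Its *nodes* are the occurrences of symbols of $F$, and $|t|$ is their number. We write $\hat f=f(\square,\dots,\square)$. A *context* is a tile with one distinguished hole. Rewriting applies to tiles, with $\square$ inert. A *tiling* of $t$ partitions its nodes into connected sets, called *pieces*. We read a piece as a tile, with holes in place of missing children.

**In Sections 4–6, all systems are linear.**

## 4 Automaton Interpretations

An element of our algebras records a distribution over the states of a tree automaton, together with an accumulated cost.

**Definition 1 (Automaton Interpretation).** An *automaton interpretation* consists of

- a finite $F$-algebra $Q$, with weights $\omega_f:Q^n\to\mathbb N$ for each $n$-ary $f$;
- a finite set $\Lambda$ of functions $Q\to\mathbb N$, with a distinguished member $\lambda_0$;
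- a rational $\epsilon>0$.

We require that, for $\lambda\in\Lambda$, $f\in F$, and all arguments but one fixed in $Q$, the function
$$q\mapsto\omega_f(\dots,q,\dots)+\lambda(f_Q(\dots,q,\dots))\tag{1}$$
differs by a constant from a member of $\Lambda$.

The carrier is $X=\Delta(Q)\times\mathbb R_{\ge0}$, where $\Delta(Q)$ is the simplex of distributions on $Q$, and $\mathbb E$ is convex combination. Drawing $q_i$ from $\mu_i$ independently, we set
$$f_X((\mu_1,c_1),\dots,(\mu_n,c_n))=\Big(\text{law of }f_Q(\vec q),\ \sum_ic_i+\mathbb E\,\omega_f(\vec q)\Big).$$
Extend each $\lambda$ to $X$ by $\lambda(\mu,c)=c+\sum_q\mu(q)\lambda(q)$. Put $x\succ y$ if $\lambda(x)\ge\epsilon+\lambda(y)$ for all $\lambda\in\Lambda$, and put $G=\lambda_0$.

We say that $\mathcal R$ *has* an automaton interpretation if one is compatible with it. We write $\delta_q$ for the point distribution at $q$.

**Proposition 2.** *An automaton interpretation is a collapsible barycentric algebra. Compatibility need only be checked for assignments with values $(\delta_q,0)$, so it is decidable for rational probabilities.*

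*Proof.* The operations are affine in each argument, and $G$ is affine. With the other arguments fixed, (1) shows that $x\mapsto\lambda(f_X(\dots,x,\dots))$ is a constant plus a convex combination of members of $\Lambda$. This gives monotonicity.

For a linear rule, $\lambda([\![l]\!])-\sum_jp_j\lambda([\![r_j]\!])$ is affine in the value $(\mu,c)$ of each variable, and non-decreasing in $c$. Its minimum is therefore attained at one of the stated assignments. ∎

We construct interpretations from ranking functions that are nearly additive.

**Definition 3 (Potential).** A *potential* is a ranking function $\rho$ on tiles with $\rho(\square)=0$. Its *defect* is
$$\kappa(C,t)=\rho(C[t])-\rho(C)-\rho(t).$$
The potential is *quasi-additive* if $\kappa$ is bounded. It is *regular* if, in addition, it is integer-valued and there are only finitely many distinct functions $\kappa(\cdot,t)$.

**Lemma 4.**

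1. *A system with an automaton interpretation has a quasi-additive potential.*
2. *A regular potential $\rho$ with rational margin $\epsilon$ yields a compatible automaton interpretation with the same $\epsilon$, such that $G([\![t]\!])=\rho(t)$ for ground $t$.*

*Proof.* 1. Assign some $(\delta_{q_0},0)$ to $\square$, write $[\![t]\!]=(\delta_{q(t)},c(t))$, and let $\rho(t)=G([\![t]\!])$. By (1), each context $C$ has a constant $b_C$ and a $\lambda_C\in\Lambda$ with $\rho(C[t])=b_C+c(t)+\lambda_C(q(t))$. Thus
$$\kappa(C,t)=\lambda_C(q(t))-\lambda_C(q_0)-\lambda_0(q(t))$$
is bounded. Since $\square$ is a normal form, we may lower $\rho(\square)$ to 0.

2\. Write $t\sim t'$ if $\kappa(\cdot,t)=\kappa(\cdot,t')$, that is, if
$$\rho(C[t])-\rho(C[t'])=\rho(t)-\rho(t')\quad\text{for all }C.\tag{2}$$
Applying (2) to $C[D]$ and to $D$ gives $D[t]\sim D[t']$. So $\sim$ is a congruence of finite index. Let $Q$ be the quotient, and choose in each class $q$ a tile $t_q$ minimizing $\rho$. Define
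$$\omega_f(\vec q)=\rho(f(t_{q_1},\dots,t_{q_n}))-\rho(t_{f_Q(\vec q)}),\qquad\lambda_C(q)=\rho(C[t_q])-m_C,$$
where $m_C=\min_q\rho(C[t_q])$. These are natural numbers. As $\kappa$ is bounded and integer-valued, the set $\Lambda$ of all $\lambda_C$ is finite. Take $\lambda_0=\lambda_\square$, noting that $m_\square=0$.

For $t$ in class $q$, put $\langle t\rangle=(\delta_q,\rho(t)-\rho(t_q))$. Applying (2), one argument at a time, gives
$$f_X(\langle t_1\rangle,\dots,\langle t_n\rangle)=\langle f(t_1,\dots,t_n)\rangle,\qquad\lambda_C(\langle t\rangle)=\rho(C[t])-m_C.$$
Hence, for $\lambda_C$, the function (1) equals $\lambda_{C'}$ up to a constant, where $C'=C[f(t_{q_1},\dots,\square,\dots,t_{q_n})]$. Finally, $(\delta_q,0)=\langle t_q\rangle$. The inequalities required by Proposition 2 are thus instances of $\rho(C[l\sigma])\ge\epsilon+\sum_jp_j\rho(C[r_j\sigma])$. ∎

## 5 Robust Termination

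We first give quasi-additivity an operational meaning. We then show that, for levelled systems, any quasi-additive potential can be averaged into a regular one.

### 5.1 Rewriting with Faults

A *configuration* $\Gamma$ is a finite multiset of tiles other than $\square$. We write $\Gamma+t$ for the result of adding $t$, with $\Gamma+\square=\Gamma$. A *move* is a rewrite step on one member, or one of three *faults*:

- *create* a member $\hat f$;
- *cut* a member $C[t]$ into $C$ and $t$;
- *paste* two members $C$ and $t$ into $C[t]$.

**Definition 5 (Robustness).** Consider strategies that start from the empty configuration and move forever. Let $Z_n$ count the faults among the first $n$ moves. The system is *robust* if there is $\delta>0$ such that, under every strategy, $\liminf_nZ_n/n\ge\delta$ almost surely.

Any starting term can be built with finitely many faults. So robustness says that termination persists under a small positive fault rate.

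**Theorem 6.** *A linear PTRS is robust if and only if it has a quasi-additive potential.*

*Proof.* Let $\rho$ be a quasi-additive potential with margin $\epsilon$, and sum it over the members of a configuration. A fault raises this sum by at most a constant $K\ge0$.

A step changes it by a random amount $Y$ of mean at most $-\epsilon$. For either side $y$ of a rule, $\rho(C[y\sigma])$ is within a constant of $\rho(C)+\sum_{x\in\mathrm{Var}(y)}\rho(x\sigma)$. Hence $Y\le L$ for a constant $L\ge0$. Let $p$ be the least probability in $\mathcal R$, and put
$$Y'=\max(Y,-(L+\epsilon)/p).$$
Then $Y'$ is bounded. Its mean is still at most $-\epsilon$, since a truncated outcome contributes at most $-(L+\epsilon)$ and the others contribute at most $L$ in total. The strong law for bounded martingale differences gives, almost surely,
$$0\le KZ_n-\epsilon(n-Z_n)+o(n).$$
So the system is robust with $\delta=\epsilon/(K+\epsilon)$.

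Conversely, suppose it is robust, and choose $K>1/\delta$. Let $\Phi(\Gamma)$ be the supremum of
$$\mathbb E[\#\text{steps}-K\cdot\#\text{faults}]$$
over strategies from $\Gamma$ that stop after a bounded number of moves. If $\Phi(\emptyset)>0$, repeat a strategy of positive value forever, ignoring what earlier rounds left behind. By the strong law the fault rate converges to a number below $1/K$, a contradiction. Hence $\Phi(\emptyset)=0$.

A tile $t$ can be ignored, and it can be built with at most $2|t|$ faults. Therefore
$$\Phi(\Gamma)\le\Phi(\Gamma+t)\le\Phi(\Gamma)+2K|t|,$$
and $\Phi$ is finite. Prefixing one move to a strategy gives
$$\Phi(\Gamma+t)\ge1+\sum_jp_j\Phi(\Gamma+t_j),\qquad|\Phi(\Gamma+C[t])-\Phi(\Gamma+C+t)|\le K.\tag{3}$$

Configurations form a commutative monoid. Every commutative monoid has an invariant mean $\mathfrak m$: a positive, normalized, translation-invariant linear functional on its bounded real functions [6]. Define
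$$\rho(t)=\mathfrak m\big(\Gamma\mapsto\Phi(\Gamma+t)-\Phi(\Gamma)\big).$$
The first inequality in (3) makes $\rho$ a potential. By invariance, the mean of $\Phi(\Gamma+C+t)-\Phi(\Gamma)$ is $\rho(C)+\rho(t)$. The second inequality therefore bounds the defect by $K$. ∎

**Corollary 7.** *A robust linear PTRS is SAST, with $\mathrm{edh}(t)=O(|t|)$. There are $a,b>0$ such that $\Pr[T\ge n]\le e^{-bn}$ for all strategies from $t$ and all $n\ge a|t|$.*

*Proof.* Replace variables by holes. Quasi-additivity gives $\rho(t)=O(|t|)$. A run of length at least $n$ satisfies $Y'_1+\dots+Y'_n\ge-\rho(t)$. Apply Azuma's inequality, putting $Y'_i=-\epsilon$ after termination. ∎

### 5.2 Completeness for Levelled Systems

A node is *branching* if its symbol has arity at least two. The *level* of a position is the number of branching nodes strictly above it.

**Definition 8 (Levelled System).** A system is *levelled* if, in each rule, every variable of each $r_j$ has the same level in $r_j$ as in $l$.

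All string rewrite systems are levelled. So are all systems with ground right-hand sides, and systems in which unary symbols walk through a tree and relabel it.

**Lemma 9.** *A linear levelled system with a quasi-additive potential has a regular potential.*

*Proof.* Replacing $\rho$ by $\lceil2\rho/\epsilon\rceil$, we may assume that $\rho$ is integer-valued with margin 1. Fix a large $N$. Constants hidden by $O(\cdot)$ depend only on $\mathcal R$ and $\rho$.

*A random tiling.* Let $S\subseteq\mathbb Z$ be the stationary renewal process whose gaps are independent and uniform on $\{1,\dots,N\}$. Two given integers at distance between 1 and $N$ are consecutive points of $S$ with probability $\gamma=2/(N(N+1))$.

Mark the nodes of a tile as follows. Choose $\theta$ uniformly modulo $N$, and mark the branching nodes whose level is $\theta$ modulo $N$. On each maximal chain of unary nodes, mark according to an independent copy of $S$. Then cut all edges directly below marked nodes. This tiling has three properties.

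- Each node is marked with probability at most $2/N$.
- Piece sizes are bounded in terms of $N$ and $F$. Indeed, a downward path in a piece has at most $N$ branching nodes and at most $N$ consecutive unary nodes.
- The marking is *consistent*: its restriction to a connected set of nodes has the law of the marking of that set as a tile.

Let $V(t)$ be the expected sum of $\rho$ over the pieces of $t$.

*Finitely many states.* The defect of $V$ at $(C,t)$ is $\mathbb E[\rho(C'[t'])-\rho(C')-\rho(t')]$. Here $t'$ is the top piece of $t$, and $C'$ is the piece of $C$ joined to the hole by an uncut edge. Either is $\square$ if there is no such piece. By consistency and the bound on piece sizes, this defect is a rational number depending only on a bounded neighbourhood of the hole in $C[t]$. So there are finitely many defect functions, with finitely many values. Since $V(\hat f)=\rho(\hat f)$, a positive multiple of $V$ is integer-valued. It remains to show that $V$ is a ranking function.

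*Isolating a step.* Fix a rule, a context $C$ and a substitution $\sigma$. For $y\in\{l,r_1,\dots,r_m\}$, let $\mathbb E_y$ refer to the marking of $C[y\sigma]$. Let $x\sigma'$ be the top piece of $x\sigma$, and put
$$J_y=\rho(C'[y\sigma'])-\rho(C')-\sum_{x\in\mathrm{Var}(y)}\rho(x\sigma').$$
This depends only on the marks in $C$ and in the $x\sigma$ with $x\in\mathrm{Var}(y)$. By quasi-additivity it is $O(1)$.

Take the sum of $\rho$ over the pieces of $C[y\sigma]$, and subtract the corresponding sums for $C$ and for these $x\sigma$. The result is always $O(1)$, since boundedly many further cuts separate $y$ from its surroundings. It equals $J_y$ whenever no node of $y$ is marked. By consistency,
$$V(C[y\sigma])=V(C)+\sum_{x\in\mathrm{Var}(y)}V(x\sigma)+\mathbb E_yJ_y+O(1/N).\tag{4}$$

*Comparing markings.* Let $r=r_j$. We claim that the joint laws of the marks in $C$ and in the $x\sigma$, $x\in\mathrm{Var}(r)$, under the markings of $C[l\sigma]$ and $C[r\sigma]$, are $O(1/N)$ apart in total variation.

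The branching nodes concerned have the same levels in both tiles. Unary chains are marked independently, with one exception. If some $x\in\mathrm{Var}(r)$ has level 0, a chain of $C$ may continue into a chain of $x\sigma$. They are then separated by $|l|$ nodes in one tile and by $|r|$ nodes in the other.

So consider $S$ on the two sides of an interval $\{1,\dots,k\}$. For $i\ge0$, $i'\ge1$ and $i+i'+k\le N$, the points $-i$ and $k+i'$ are consecutive with probability $\gamma$. Given this, $S$ continues outwards by independent gaps. Neither fact depends on $k$. The pairs with $i+i'\le N-\max(|l|,|r|)$ have total probability $1-O(1/N)$, which proves the claim.

*The drift.* We may therefore replace $\mathbb E_y$ by $\mathbb E_l$ in (4). Let $W_j=\mathrm{Var}(l)\setminus\mathrm{Var}(r_j)$. The ranking inequality for $\rho$ at $C'[l\sigma']$ says
$$J_l-\sum_jp_jJ_{r_j}\ge1-\sum_jp_j\sum_{x\in W_j}\rho(x\sigma').$$
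Also $\mathbb E_l\,\rho(x\sigma')\le V(x\sigma)$. Substituting into (4), we obtain
$$V(C[l\sigma])-\sum_jp_jV(C[r_j\sigma])\ge1-O(1/N),$$
uniformly in $C$ and $\sigma$. For large $N$ this is at least $1/2$. ∎

**Theorem 10 (Completeness for Levelled Systems).** *A linear levelled PTRS has an automaton interpretation if and only if it is robust. For rational probabilities, robustness of such systems is semi-decidable.*

*Proof.* Combine Lemma 4, Theorem 6 and Lemma 9. For the last claim, enumerate interpretations and use Proposition 2. ∎

**Example 11.** For the string rule $\mathsf{aa}\to\{p:\mathsf{aaa},\,1-p:\mathsf{aba}\}$ of [2], the number of factors $\mathsf{aa}$ is a regular potential when $p<1/2$. The terminating rule $\mathsf{ab}\to\mathsf{ba}$ has quadratic derivations, so by Corollary 7 it is not robust.

## 6 Growing Systems

Example 11 shows that SAST does not imply robustness in general. We now treat a class where it does. Its rules need not be levelled, and we construct the potential differently.

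**Definition 12 (Growing System, [13]).** A system is *growing* if, in each rule, every variable occurring in some $r_j$ is an immediate argument of $l$.

In this section $\mathcal R$ is linear and growing, and $M\ge2$ bounds the number of nodes of every $r_j$.

### 6.1 Open Steps

To analyse a piece in isolation, we let its holes match anything. Let $t=C[f(t_1,\dots,t_n)]$ and $l=f(l_1,\dots,l_n)$. An *open step* at the displayed node is possible if the holes of $f(t_1,\dots,t_n)$ can be filled to give an instance of $l$. Its outcomes are $C[r_j\sigma]$, with probabilities $p_j$, where $l_i\sigma=t_i$ for those $l_i$ that are variables. This is well defined because the system is growing. Every ordinary step is an open step.

**Lemma 13 (Locality).** *Given a tiling of $t$, an open step at a node of a piece $P$ induces an open step of $P$, with outcomes $P_j$ of size at most $|P|+M$. The $j$-th outcome of $t$ is tiled by $P_j$ (unless it is $\square$) and some of the other pieces, unchanged.*

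*Proof.* Write $t=D[P[s_1,\dots,s_k]]$. Each other piece lies within $D$ or within one $s_i$. Replacing the $s_i$ by holes preserves the possibility of matching. The $j$-th outcome of $t$ is $D[P_j]$ with each surviving hole of $P$ refilled by its $s_i$. By linearity, each $s_i$ survives once, intact, or disappears entirely. ∎

Let $H(t)$ be the supremum, over strategies, of the expected number of open steps from $t$. Then $H(t)\ge1+\sum_jp_jH(t_j)$ for every open step, and $H(t)=\mathrm{edh}(t)$ if $t$ has no holes.

**Lemma 14.** *If $\mathcal R$ is SAST, then $H(t)<\infty$ for every tile $t$.*

*Proof.* Number the holes of $t$ from 1 to $k$. Say that a step *demands* $l|_\pi$ of a hole if that hole occupies a non-variable position $\pi$ of the matched left-hand side. Such a hole lies in an argument that the step discards. Holes are never copied, so each receives at most one demand in a run.

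Let $\mathcal S$ consist of a variable and all subterms of left-hand sides. For $\vec s\in\mathcal S^k$, stop a given strategy just before it first demands of some hole $i$ a term other than $s_i$. Let $T_{\vec s}$ be the resulting number of steps. By left-linearity, filling the holes with $\vec s$ turns the stopped strategy into an ordinary strategy from $t[\vec s]$. Every run satisfies $T=T_{\vec s}$ for some $\vec s$. Hence
$$\mathbb E\,T\le\sum_{\vec s}\mathbb E\,T_{\vec s}\le\sum_{\vec s}\mathrm{edh}(t[\vec s])<\infty.\qquad∎$$

Markov's inequality now gives a tail bound $O(1/n)$. We need $o(1/n)$, uniformly over strategies.

**Lemma 15.** *If $\mathcal R$ is SAST, then for each tile $t$ we have $n\cdot\sup\Pr[T>n]\to0$, where the supremum ranges over strategies of open steps from $t$.*

*Proof.* Let $B=\max_fH(\hat f)$, and fix a strategy. Give the nodes of $t$ *generation* 0. A step has the generation of the root of its redex. It destroys that root and creates the nodes of $r_j$, which receive the next generation. Let $e_h$ be the expected number of steps of generation at least $h$. Then $e_0\le H(t)<\infty$.

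Fix $h\ge1$. Start with the tiling into single nodes, and update it by Lemma 13. After a step of generation below $h$, split the new piece into single nodes. Then every node of generation below $h$ is always a piece by itself. Let $\Psi$ be the sum of $H$ over all the other pieces.

Initially $\Psi=0$, and always $\Psi\ge0$. A step of generation at least $h$ lowers $\Psi$ by at least 1 in expectation. A step of generation $h-1$ raises it by at most $MB$. No other step raises it. Summing over the first $n$ steps and letting $n\to\infty$ gives
$$e_h\le MB\,(e_{h-1}-e_h).$$
Thus $e_h\le\vartheta^hH(t)$, where $\vartheta=MB/(MB+1)<1$.

At most $|t|M^g$ nodes of generation $g$ ever exist. So at most $|t|M^h$ steps have generation below $h$. For $n\ge2|t|M^h$, the event $T>n$ therefore requires more than $n/2$ steps of generation at least $h$. Hence
$$n\Pr[T>n]\le2\vartheta^hH(t).$$
The bound is independent of the strategy, and $h$ is arbitrary. ∎

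### 6.2 From Linear Programs to Interpretations

We track small pieces exactly, and charge a piece by its number of nodes once it becomes large.

**Definition 16.** For $N\ge1$, the linear program $\mathrm{LP}_N$ has non-negative unknowns $A$ and $w(P)$, for tiles with $1\le|P|\le N$. We abbreviate $w(\square)=0$, and $w(P)=A|P|$ for $|P|>N$. The constraints are
$$w(\hat f)\le A,\qquad w(P)\ge1+\sum_jp_jw(P_j),$$
for each $f\in F$ and each open step from a tile $P$ with $|P|\le N$.

**Lemma 17.** *If $\mathcal R$ is SAST, then $\mathrm{LP}_N$ has solutions $w_N$ for all large $N$, such that $w_N(t)\to H(t)$ for every tile $t$.*

*Proof.* Let $A=1+\max_fH(\hat f)$. Let $\pi_N(P)$ be the supremum of the probability that open steps from $P$ reach a tile of size greater than $N$. For $|P|\le N$, put
$$w_N(P)=H(P)+A(N+M)\,\pi_N(P).\tag{5}$$
For a step from such a $P$ we have $\pi_N(P)\ge\sum_jp_j\pi_N(P_j)$. If $|P_j|>N$, then $\pi_N(P_j)=1$ and $|P_j|\le N+M$. So the right side of (5) at $P_j$ is at least $A|P_j|$. All step constraints follow.

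To exceed size $N$ from $P$ takes more than $(N-|P|)/M$ steps. By Lemma 15, $\pi_N(P)=o(1/N)$ for fixed $P$. Thus $w_N(P)\to H(P)$. In particular, $w_N(\hat f)\le A$ for all $f$ once $N$ is large. ∎

**Lemma 18.** *Given a solution of $\mathrm{LP}_N$ and an integer $k>N+M$, there is a regular potential $\rho$ with margin $k-N-M$ such that $\rho(P)\le\lceil kw(P)\rceil$ for $|P|\le N$.*

*Proof.* Let $\rho(t)$ be the minimum of $\sum_P\lceil kw(P)\rceil$ over tilings of $t$ into pieces of size at most $N$.

For a step from $t$, take an optimal tiling and apply Lemma 13. Keep $P_j$ whole if $|P_j|\le N$, and otherwise split it into single nodes. In both cases it costs at most $kw(P_j)+N+M$. Therefore
$$\sum_jp_j\rho(t_j)\le\rho(t)-kw(P)+k\sum_jp_jw(P_j)+N+M\le\rho(t)-(k-N-M).$$

Tilings of $C$ and $t$ combine into one of $C[t]$. Conversely, a tiling of $C[t]$ yields tilings of $C$ and $t$ once the piece crossing the hole, if any, is split into single nodes. Hence $-N\lceil kA\rceil\le\kappa\le0$.

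Finally,
$$\rho(C[t])=\min\Big\{\rho(C[P])+\sum_i\rho(s_i)\ :\ t=P[\vec s],\ |P|\le N\Big\}.$$
Here $\le$ follows by combining tilings. For $\ge$, take an optimal tiling of $C[t]$, and let $P$ be the part within $t$ of the piece containing the root of $t$ (or $\square$ if $t=\square$). So $\kappa(\cdot,t)$ is determined by the prefixes $P$ of $t$ of size at most $N$, together with the integers $\sum_i\rho(s_i)-\rho(t)$. By quasi-additivity, these integers are bounded independently of $t$. There are thus finitely many possibilities. ∎

**Theorem 19 (Completeness for Growing Systems).** *For a linear growing PTRS, the following are equivalent:*

1. *it is SAST;*
2. *some $\mathrm{LP}_N$ is feasible;*
3. *it has an automaton interpretation;*
4. *it is robust.*

*In that case, for every ground term $t$, $\mathrm{edh}(t)$ is the infimum of the bounds $G([\![t]\!])/\epsilon$ given by compatible automaton interpretations. It is also the limit of the minimum of $w(t)$ subject to $\mathrm{LP}_N$.*

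*Proof.* Lemma 17 gives (1)⇒(2). Lemmas 18 and 4 give (2)⇒(3). Lemma 4 and Theorem 6 give (3)⇒(4), and Corollary 7 gives (4)⇒(1).

For $N\ge|t|$, any solution $w$ yields interpretations with
$$\mathrm{edh}(t)\le G([\![t]\!])/\epsilon\le\lceil kw(t)\rceil/(k-N-M).$$
The right side tends to $w(t)$ as $k\to\infty$. By Lemma 17, $w_N(t)\to\mathrm{edh}(t)$. ∎

**Corollary 20.** *A linear growing SAST system has linear expected derivation height and exponential tails. It remains SAST under sufficiently small changes of its probabilities. For rational probabilities, there is an algorithm that accepts exactly the SAST systems among the linear growing ones, and then approximates $\mathrm{edh}(t)$ for any ground $t$ to any precision.*

*Proof.* The first claim is Corollary 7. Compatibility consists of finitely many inequalities, which survive a small perturbation once $\epsilon$ is halved. The algorithm solves $\mathrm{LP}_1,\mathrm{LP}_2,\dots$, obtaining upper bounds that converge to $\mathrm{edh}(t)$. The computable values $\sup\mathbb E\min(T,n)$ converge to it from below. ∎

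**Example 21.** For the random walk $\mathsf s(x)\to\{p:x,\,1-p:\mathsf s(\mathsf s(x))\}$, $\mathrm{LP}_1$ amounts to $A\ge1+2(1-p)A$. It is feasible exactly when $p>1/2$.

## 7 Limits of Completeness

### 7.1 Orders and Duplication

Automaton interpretations let the order depend on the system. The fixed orders of [2] would not suffice.

**Example 22.** Consider the ground system
$$\mathsf a\to\mathsf b,\quad\mathsf a\to\mathsf c,\quad\mathsf f(\mathsf b,\mathsf b)\to d,\quad\mathsf f(\mathsf c,\mathsf c)\to d,\qquad d=\{\tfrac12:\mathsf f(\mathsf a,\mathsf a),\ \tfrac12:\mathsf f(\mathsf b,\mathsf c)\}.$$
It is SAST, since each step at an $\mathsf f$ is the last one there with probability at least $1/2$.

Suppose it is interpreted over $\mathbb R_{\ge0}^m$ by maps that are affine in each argument and have non-negative coefficients. Suppose the order requires a drop of $\epsilon$ in the first coordinate and no increase in the others. This covers both the multilinear polynomial and the matrix interpretations of [2].

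Let $\phi$ be the first coordinate of the interpretation of $\mathsf f$, and let $a,b,c$ interpret the constants. The bilinear part of $\phi$ is non-negative at $(a-b,a-c)$. Hence
$$\phi(a,a)+\phi(b,c)\ge\phi(a,c)+\phi(b,a)\ge\phi(c,c)+\phi(b,b)\ge2\epsilon+\phi(a,a)+\phi(b,c),$$
a contradiction.

Next we show that right-linearity cannot be dropped from Theorem 19, even with arbitrary carriers. The counterexample adapts a rule of Toyama [19].

**Proposition 23.** *Collapsible barycentric algebras are complete for SAST of linear systems. They are incomplete for left-linear growing systems, even non-probabilistic ones.*

*Proof.* For a linear SAST system, take the finite distributions on terms, and apply symbols to independent samples. Put $\mu\succ\nu$ if $\mathbb E\,\mathrm{edh}(C[\mu])\ge1+\mathbb E\,\mathrm{edh}(C[\nu])$ for all term contexts $C$, and put $G(\mu)=\mathbb E\,\mathrm{edh}(\mu)$. The operations are monotone and affine in each argument. By linearity, $[\![l]\!]$ and $[\![r_j]\!]$ are the laws of $l\sigma$ and $r_j\sigma$ for one random substitution $\sigma$. This gives compatibility.

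For the second claim, consider
$$\mathsf f(\mathsf a,\mathsf b,x)\to\mathsf c(u,u,u,u),\qquad u=\mathsf f(x,x,x).$$
No step changes whether a subterm is $\mathsf a$, or is $\mathsf b$. So the occurrences of $\mathsf f$ that the rule creates never become redexes. Renaming them to a fresh symbol gives a rule oriented by a recursive path order. The system is thus terminating, and it is SAST since it is finitely branching.

Suppose it has a compatible algebra. Interpret a new constant $\mathsf e$ by applying $\mathbb E$ to the equal mixture of $[\![\mathsf a]\!]$ and $[\![\mathsf b]\!]$. By monotonicity and concavity, the rule $\mathsf e\to\{\frac12:\mathsf a,\frac12:\mathsf b\}$ does not increase $G([\![\cdot]\!])$ in expectation, in any context. So from $\mathsf f(\mathsf a,\mathsf b,\mathsf e)$ the expected number of $\mathsf f$-steps is bounded.

Now fire this redex, resolve the first two arguments of each of the four copies of $\mathsf f(\mathsf e,\mathsf e,\mathsf e)$, and continue in rounds. Each copy becomes $\mathsf f(\mathsf a,\mathsf b,\mathsf e)$ with probability $1/4$. Every round therefore has one $\mathsf f$-step in expectation, a contradiction. ∎

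### 7.2 Undecidability

Ground systems are linear, levelled and growing. The next theorem therefore shows that neither of our searches can be given a computable bound. It also excludes any sound and complete method for AST of ground systems with finite, effectively checkable proofs. We use the stack encoding of probabilistic automata from [8] and the classical squared-difference encoding of Post's problem (see [17]).

**Theorem 24.** *For ground PTRSs with rational probabilities, SAST is undecidable and AST is not semi-decidable.*

*Proof.* Call $\phi:\Sigma^*\to\mathbb Q$ *stochastic* if
$$\phi(a_1\cdots a_n)=\alpha U_{a_n}\cdots U_{a_1}\beta$$
for a distribution $\alpha$, stochastic matrices $U_a$ and a vector $\beta$, all rational. After positive scaling, the entries of $\beta$ lie in $[-1,1]$. Treat letters as unary symbols and states $s$ as constants. Take these rules for all $a$ and $s$, omitting outcomes of probability zero:
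$$\begin{aligned}
\mathsf{start}&\to\mathsf z(\mathsf{push}),\\
\mathsf{push}&\to\{\tfrac12:a(\mathsf{push})\}\cup\{\tfrac12\alpha(s'):a(s')\}_{s'},\\
a(s)&\to\{U_a(s,s'):s'\}_{s'},\\
\mathsf z(s)&\to\{\tfrac{1+\beta(s)}2:\mathsf k(\mathsf{start}),\ \tfrac{1-\beta(s)}2:\mathsf{done}\},\\
\mathsf k(\mathsf{done})&\to\mathsf{start}.
\end{aligned}$$
A round from $\mathsf k^m(\mathsf{start})$ takes at most 7 steps in expectation. It changes $m$ by $\pm1$, where reaching $-1$ means termination. Within a round, a strategy amounts to an infinite word $\xi$, and the expected change is $\sum_{n\ge1}2^{-n}\phi(\xi_1\cdots\xi_n)$. By compactness this has a maximum $v$.

If $v<0$, the expected number of rounds is at most $(m+1)/|v|$. If $v\le0$, then $m+1$ is a non-negative supermartingale with increments $\pm1$, so it reaches 0 almost surely. Always choosing a maximizer gives a simple random walk with drift $v$. That walk has infinite expected duration if $v=0$, and it diverges with positive probability if $v>0$.

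These conclusions extend to all terms. Terms ending in a variable are normal. For the others, use induction on the word $u$ in $u(e)$, where $e$ is a constant or $\mathsf k(\mathsf{start})$. A run stays inside $e$ until it consumes the last symbol of $u$, which leaves a term of the same form. Runs from constants other than $\mathsf{start}$ have bounded expected length. So the system is SAST if and only if $v<0$, and AST if and only if $v\le0$.

Stochastic functions are closed under rational linear combinations and pointwise products, by disjoint unions and products of automata. They are closed under passing from $\phi$ to $wa\mapsto c(a)\phi(w)$ for rational $c$, by remembering the first letter read. They include indicators of regular languages, and $a_1\cdots a_n\mapsto\prod_ic(a_i)$ for rational $c(a)\in[0,1]$.

Let $g,h:\Sigma^*\to\{1,2\}^*$ be non-erasing morphisms, and write $[y]$ for the decimal number $0.y$. The function $w\mapsto[g(w)]$ is stochastic, since a two-state chain performs the update $x\mapsto[g(a)]+10^{-|g(a)|}x$. So is $D(w)=[g(w)]-[h(w)]$. Moreover,
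$$2^{|w|}(D(wa)-D(w))=[g(a)]\,2^{|w|}10^{-|g(w)|}-[h(a)]\,2^{|w|}10^{-|h(w)|}$$
is stochastic as a function of $wa$. Multiplying by $-2(D(w)+D(wa))$ shows that
$$\phi(wa)=2^{|wa|}\big(D(w)^2-D(wa)^2\big)$$
is stochastic. For this $\phi$, the expected change telescopes to $-([g(\xi)]-[h(\xi)])^2$. So the system is SAST exactly when no infinite word satisfies $g(\xi)=h(\xi)$. That problem is undecidable [18].

For AST, add a letter $\#$ and take
$$\phi(w\#)=10^{-2|g(w)|-2|h(w)|}-D(w)^2\qquad(w\in\Sigma^+),$$
with $\phi=0$ elsewhere. This is stochastic, and it is positive exactly when $g(w)=h(w)$. An infinite word has at most one prefix in $\Sigma^+\#$. So the system is AST exactly when the ordinary Post instance has no solution, which is not semi-decidable. ∎

## 8 Conclusion

One family of finite-dimensional interpretations captures robustness for linear levelled systems, including all string rewrite systems, and captures SAST for linear growing systems. For arbitrary linear systems, we have shown that robustness is equivalent to the existence of a quasi-additive potential. We do not know whether that potential can always be made regular, since rules such as tree rotations change levels and defeat the averaging in Lemma 9. We have not implemented the method. As $\mathrm{LP}_N$ can have exponentially many unknowns in $N$, a practical version should generate tiles on demand.
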